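\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,parskip,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\title{\textbf{Approximating Equilibrium in the Many-Player Silent Duel Is PPAD-Complete, Even for Almost Equally Skilled Marksmen}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a silent duel each of $n$ marksmen takes one shot from a distance of her choice, and the longest hit wins a unit prize. If nobody hits, each receives a consolation prize $c\in[0,1)$. For equally skilled marksmen, Alpern and Howard found the symmetric equilibrium in closed form. We show that slight differences in skill make the duel as hard to solve as a general finite game. For every rational $c$, and for the constant-sum case $c=1/n$, finding an $n^{-7}$-equilibrium of a duel with piecewise linear accuracy functions is PPAD-complete, even when all the accuracies agree at every distance to within a factor $1+n^{-1/4}$. For large $n$ such duels can have $2^{n^\gamma}$ exact equilibria, where $\gamma>0$ is a constant. It is NP-hard to decide whether some equilibrium gives a specified marksman at least a specified chance of hitting. For any fixed tolerance, by contrast, an approximate equilibrium of a piecewise linear duel can be found in polynomial time.
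\end{abstract}

\section{Introduction}

Imagine a research prize for which each team must commit itself, in secret, to a single project. Ambitious projects are more likely to fail, and the prize goes to the most ambitious one that succeeds. In the traditional version of the story the teams are marksmen with one bullet each, and ambition is the distance from the target. Nobody hears the other shots, so the game is called the `silent duel'. Real competitors are never exactly alike: one is a little better at long range, another at middle range. We ask whether the game can still be solved when this is allowed for.

The two-player duel is one of the standard solved games; see \citet{Karlin} and the survey of \citet{Radzik}. For many identical players with no consolation prize, \citet{Sakaguchi} found the equilibrium and \citet{Henig} proved it unique. \citet{Hilhorst} also treat the symmetric many-player game. \citet{AH} gave a short derivation of the symmetric equilibrium for an arbitrary consolation prize, by working with the distribution of a player's `score'. The work closest to our question is that of \citet{PS}. They allow unequal marksmen and, under assumptions on the accuracy functions, construct the equilibrium explicitly and prove that it is unique. It is natural to hope for a similar construction for arbitrary marksmen and an arbitrary consolation prize.

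We show that there is no efficient general construction, unless equilibria of all finite games can be approximated efficiently. In technical terms the problem is complete for the class PPAD of \citet{Pap}, like the problem of finding a Nash equilibrium of a finite game \citep{DGP,CDT}. This is already true for perturbations of the Alpern--Howard game whose relative size tends to zero as the number of players grows. The same perturbations can produce a very large number of exact equilibria.

Hardness results are known for some other contests. They include multi-battlefield Blotto games \citep{BG,PK} and discrete Tullock contests \citep{Tullock}; the latter are also tractable at each fixed tolerance. \citet{GGKV} give algorithms for discrete contests for rank. The silent duel seems to leave little room for such hardness. There is one prize, the choice of distance is continuous, and a player is affected by her rivals only through their best score. Our construction makes no use of ties. It rests on the fact that a marksman does not compete with herself, so that her long shots make short shots less attractive to everyone but her. This lets her `remember' what happened at longer range. The requirement that her firing probabilities sum to one carries information in the opposite direction, and together the two effects can run a circuit with feedback.

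\section{The model and results}

There are $n\geqslant2$ players. Player $i$ chooses a distance $x\in[0,1]$ and hits, independently of the others, with probability $a_i(x)$. Her \emph{accuracy function} $a_i$ is continuous and strictly decreasing, with $a_i(0)=1$ and $a_i(1)=0$. Following \citet{AH}, her \emph{score} is $x$ if she hits and $-1$ if she misses. The players with the highest non-negative score share a prize of $1$ equally. If all miss, each receives $c\in[0,1)$. The game of Alpern and Howard is the case in which every $a_i$ equals
\[
\alpha(x)=1-x .
\]

A profile of mixed strategies is an \emph{$\eta$-equilibrium} if nobody can gain more than $\eta$ by deviating. We call a duel \emph{piecewise linear} if each $a_i$ is piecewise linear and is given by a list of rational vertices. In computational statements, strategies have finite support and are also given by lists. A piecewise linear duel is \emph{almost symmetric} if
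\[
\alpha(x)\leqslant a_i(x)\leqslant(1+n^{-1/4})\,\alpha(x)\qquad\text{for all $i$ and $x$.}
\]

\begin{theorem}\label{main}
Let the consolation prize be either a fixed rational number $c\in[0,1)$ or $c=1/n$. The number of players is part of the input.
\begin{enumerate}
\item[(i)] Finding an $n^{-7}$-equilibrium of an almost symmetric duel is PPAD-complete.
\item[(ii)] Given an almost symmetric duel, a player and a rational number $q$, it is NP-hard to decide whether there is an exact equilibrium in which that player hits with probability at least $q$.
\item[(iii)] There is an absolute constant $\gamma>0$ such that, for all large $n$, some almost symmetric duel has at least $2^{n^\gamma}$ exact equilibria, no two with the same vector of hitting probabilities. This part also holds for irrational $c$.
\end{enumerate}
\end{theorem}

We first set out the equilibrium conditions. Let $F_i$ be the distribution function of Player $i$'s score, and $p_i=F_i(-1)$ her probability of missing. Put
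\[
G=\prod_jF_j,\qquad Q_i=\prod_{j\neq i}F_j,\qquad P=\prod_jp_j,\qquad P_i=\prod_{j\neq i}p_j,\qquad w_i=cP_i .
\]
Her payoff from distance $x$ is $u_i(x)=w_i+a_i(x)(\widetilde Q_i(x)-w_i)$, where $\widetilde Q_i(x)$ is her expected share of the prize after a hit. This share lies between $Q_i(x-)$ and $\frac12(Q_i(x-)+Q_i(x))$. Let $v_i=\sup u_i$ and $d_i=v_i-w_i$. Considering distances just beyond $x$ gives
\begin{equation}\label{E1}
a_i(x)\bigl(Q_i(x)-w_i\bigr)\leqslant d_i\qquad\text{for all }x\in[0,1].
\end{equation}

A profile is \emph{$\delta$-well-supported} if each player's strategy is concentrated on distances with $u_i(x)\geqslant v_i-\delta$. We then say that she \emph{fires at} $x$ if $x$ is such a distance and lies in the support of her strategy. The upper bound on $\widetilde Q_i$, together with \eqref{E1}, gives
\begin{equation}\label{E2}
a_i(x)\bigl(Q_i(x-)-w_i\bigr)\geqslant d_i-2\delta\qquad\text{whenever $i$ fires at $x$.}
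\end{equation}
An exact equilibrium is $\delta$-well-supported for every $\delta\geqslant0$.

The next proposition uses standard arguments; for the first part compare \citet{Reny}.

\begin{proposition}\label{exist}
Every duel has an exact equilibrium. For piecewise linear duels with rational $c$, finding an $\eta$-equilibrium, with $1/\eta$ given in unary, is in PPAD.
\end{proposition}

\begin{proof}
Given $h>0$, cut $[0,1]$ into $\lceil n/h\rceil$ intervals on each of which $\sum_ia_i$ falls by at most $h$. Give each player one point inside each interval, all these points being distinct. Restricting the players to their own points defines the \emph{$h$-grid game}, a finite game without ties. Against a grid profile, a player loses at most $2h$ by moving from an arbitrary distance to her point in the next interval. A distance in the last interval earns at most $w_i+h$, while every distance earns at least $w_i$. So an $h'$-equilibrium of the grid game is an $(h'+2h)$-equilibrium of the duel.

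Take exact equilibria of the grid games as $h\to0$. Along a subsequence the strategies converge weakly and the payoffs converge to numbers $\bar v_i$. The limit profile satisfies $w_i+a_i(x)(Q_i(x)-w_i)\leqslant\bar v_i$ for all but countably many $x$, and hence for all $x$ by right-continuity (the case $x=1$ is immediate). Thus no strategy earns Player $i$ more than $\bar v_i$. In any profile the payoffs sum to $1-P+ncP$, which is weakly continuous. So the limit payoffs sum to $\sum_i\bar v_i$. Each player therefore earns exactly $\bar v_i$, and the limit is an equilibrium.

For the second claim take $h=\eta/4$. Let $T$ send each mixed grid strategy $\xi_i$ to the Euclidean projection of $\xi_i+u_i$ on the simplex. This map is polynomial-time computable and has a polynomial Lipschitz constant, so finding a point that it moves by at most a prescribed amount is in PPAD \citep{Pap,EY}. The defining inequality of a projection shows that Player $i$ can gain at most $(\|u_i\|_2+\sqrt2)\|T\xi-\xi\|_2$ in the grid game.
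\end{proof}

\section{A duel that computes}

We describe a finite allocation problem, and then show that an almost symmetric duel solves it.

A \emph{network} has \emph{registers} $1,\dots,N$ and \emph{stations} $1,\dots,S$. Its data are rational: sizes $\sigma_t>0$ with $\sum_t\sigma_t\leqslant1/20$, bonuses $\beta_{t,j}\in[-\frac14,\frac14]$, and a number $g$ with $0<g\leqslant1/(20S)$. An \emph{allocation} gives an amount $m_{t,j}\geqslant0$ at station $t$ to each register $j$, and an amount $m_{t,0}\geqslant0$ to an outsider called the \emph{crowd}. The \emph{ratings} at station $t$ are $R_{t,0}=0$ and
\[
R_{t,j}=\beta_{t,j}+\sum_{t'<t}m_{t',j}-gf_j,\qquad\text{where } f_j=\sum_{t'=1}^S m_{t',j}\quad(1\leqslant j\leqslant N).
\]
So a register is rewarded for what she has already received, and is slightly penalised for all that she ever receives. The allocation is a \emph{$\tau$-solution} if, for every $t$ and every $0\leqslant j\leqslant N$,
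\[
\Bigl|\sum_{k=0}^Nm_{t,k}-\sigma_t\Bigr|\leqslant\tau,
\qquad\text{and}\qquad
m_{t,j}>0\ \Longrightarrow\ R_{t,j}\geqslant\max_{0\leqslant k\leqslant N}R_{t,k}-\tau .
\]

\subsection{The construction}

Fix a network and $\tau>0$. Let $\Lambda$ be an integer at least as large as $N$, $S$, $1/g$, $1/\tau$ and every $1/\sigma_t$. Take any $n\geqslant\Lambda^C$, where $C$ is a sufficiently large absolute constant, and put
\[
\epsilon=1/\lfloor n^{1/3}\rfloor,\qquad K=2\Lambda^2,\qquad D=5K,\qquad W=2D,\qquad Y=W+4S+1 .
\]
In this section the factor implied by $O(\cdot)$ is bounded by a fixed power of $\Lambda$. By the choice of $C$, every quantity that is $O(\epsilon)$ is much smaller than $1/\Lambda$.

The players are the $N$ registers, a \emph{pacer}, denoted by $\star$, and a crowd of $n-N-1$ marksmen of accuracy $\alpha$. The registers and the pacer are \emph{special}. Their accuracies differ from $\alpha$ only in two short intervals, which we describe by a local coordinate $y$:
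\[
\begin{array}{lll}
\text{the \emph{work zone}:}&1-x=(\epsilon/g)(1-\epsilon y),&0\leqslant y\leqslant Y+2D;\\[2pt]
\text{the \emph{bank zone}:}&1-x=\epsilon(1-\epsilon y),&0\leqslant y\leqslant4DN .
\end{array}
\]
The bank zone is the farther from the target. Writing $\alpha_0$ for $\epsilon/g$ or $\epsilon$ respectively, we set
\[
a_i=\alpha_0\bigl(1-\epsilon y+\epsilon b_i(y)\bigr).
\]
The functions $b_i$ are continuous, and are zero except as specified below.

In the bank zone, register $j$ has her own \emph{bank} $[4D(j-1),4Dj]$. There $b_j$ rises with slope $\frac12$ to a peak of height $D$, and then falls with slope $-\frac12$.

In the work zone, station $t$ occupies the \emph{block} $[Y-4t,\,Y-4t+3]$, so the stations are numbered from far to near. Its \emph{site} is the middle third, $J_t=(Y-4t+1,\,Y-4t+2]$. For register $j$ put
\[
b_j=D-1+\beta_{t,j}\ \text{ on block }t,\qquad b_j(W)=b_j(Y)=D-\tfrac54,\qquad b_j(0)=b_j(Y+2D)=0,
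\]
and interpolate linearly. All these slopes lie in $[-\frac12,\frac12]$. The pacer has her peak at $Y$, with $b_\star(Y)=D$. The slope of $b_\star$ is $1-\sigma_t$ on $J_t$ and $1-\epsilon$ on the rest of $[W,Y]$. On either side of $[W,Y]$, $b_\star$ falls away at rate $\frac12$ until it reaches zero. From now on $W$ and $Y$ refer to points of the work zone.

We have $0\leqslant b_i\leqslant D$, and every slope is at most $1-\epsilon$. So each $a_i$ is strictly decreasing, and $\alpha\leqslant a_i\leqslant(1+2\epsilon D)\alpha$. The duel is therefore almost symmetric, and it can be written down in time polynomial in $n$ and the size of the network.

A strategy profile determines an allocation: $\epsilon m_{t,j}$ is the probability that register $j$ scores in $J_t$, and $\epsilon m_{t,0}$ is the sum of these probabilities over the crowd.

\begin{proposition}\label{sim}
Suppose $0\leqslant c\leqslant1-1/\Lambda$. The allocation of every $\epsilon^8$-well-supported profile is a $\tau$-solution, and each register $j$ hits with probability $\epsilon\bigl(1+(1-g)f_j+O(\epsilon)\bigr)$.
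\end{proposition}

\begin{proof}
Put $\delta=\epsilon^8$. A player's \emph{mass} in a set of distances is the probability that she scores in it, divided by $\epsilon$. Thus $M_i(x)=(1-F_i(x))/\epsilon$ is her mass strictly beyond $x$. From the start of the work zone onwards,
\begin{equation}\label{Mbound}
M_i(x)\leqslant1/g\leqslant K/2 .
\end{equation}
If a player has positive mass in a set $A$, she fires at points of $A$ with arbitrarily little of that mass strictly beyond them. We call these her \emph{farthest shots} in $A$, and suppress the arbitrarily small error. \emph{Nearest shots} are defined in the same way. Both notions also apply to the combined mass of all the players.

\emph{Step 1: every $d_i$ is of order $1/n$.}
Since $v_i\geqslant P_i$, we have
\begin{equation}\label{dv}
d_i\geqslant(1-c)v_i\geqslant(1-c)P_i .
\end{equation}
Also $\sum_iv_i\geqslant\max(1-P,nP)\geqslant\frac12$, so the largest $d_i$ is at least $(1-c)/(2n)$. A player's payoff exceeds $w_i$ by at least $d_i-\delta$, and by at most her expected share of the main prize. So the smallest $d_i$ is at most $1/n+\delta$.

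Let $x_i$ be the top of Player $i$'s support. Then $F_i(x_i)=1$, and \eqref{E2} gives, in the limit,
\begin{equation}\label{top}
a_i(x_i)\bigl(G(x_i)-w_i\bigr)\geqslant d_i-2\delta .
\end{equation}
By \eqref{E1}, every player $j$ has $v_j\geqslant a_j(x_i)G(x_i)\geqslant(d_i-2\delta)/2$. With \eqref{dv}, these bounds show that $d_i=O(1/n)$, $1/d_i=O(n)$ and $w_i=O(1/n)$ for all $i$.

\emph{Step 2: every member of the crowd has $1-p_k=O(\epsilon^2)$.}
Take two members $k,l$, labelled so that $p_kd_k\leqslant p_ld_l$. For $i=k,l$ put $\phi_i=w_i+d_i/\alpha$, and let $\zeta=2\delta/\min_id_i=O(\epsilon^5)$. Then $Q_i\leqslant\phi_i$ on $[0,1)$, and $Q_i\geqslant(1-\zeta)\phi_i$ where $i$ fires and at $x_i$. Since $p_kw_k=p_lw_l$, the labelling gives $p_k\phi_k\leqslant p_l\phi_l$. It also gives $w_kd_l\geqslant w_ld_k$, so $\phi_k/\phi_l$ is non-increasing.

At $x_l$ we have $\phi_k\geqslant Q_k\geqslant Q_l\geqslant(1-\zeta)\phi_l$. Hence $p_l\geqslant(1-\zeta)p_k$, and $\phi_k\geqslant(1-\zeta)\phi_l$ on $[0,x_l]$. If $k$ fires at $x\leqslant x_l$, it follows that $Q_k(x)\geqslant(1-\zeta)^2Q_l(x)$ and $Q_k(x)>0$. Cancelling the common factors gives $F_k(x)\leqslant F_l(x)+2\zeta$. This inequality is trivial beyond $x_l$. It extends to every $x$ by considering $k$'s farthest shots in $[0,x]$, or, if she has no mass there, by using $p_k\leqslant p_l+\zeta$.

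The firing probabilities of Player $i=k,l$ sum to one, so $\int_{[0,1)}dF_i/\alpha=1$. Integrating by parts,
\[
p_i=\int_0^1\frac{1-F_i(x)}{\alpha(x)^2}\,dx .
\]
By \eqref{E2} the integrand vanishes where $\alpha<d_i-2\delta$. Hence $p_l-p_k\leqslant2\zeta\cdot O(n)=O(\epsilon^2)$. So all the crowd's missing probabilities agree to within $O(\epsilon^2)$.

Finally, apply \eqref{E2} to the nearest shots in the whole duel. This shows that $P_i\geqslant d_i-2\delta$ for some $i$. The product $P_i$ includes at least $n/2$ members of the crowd, so one of them has $1-p_k=O(n^{-1}\log n)=O(\epsilon^2)$. The same is then true of them all.

\emph{Step 3: indices.}
Fix a member $k$ of the crowd, and put $d=d_k$ and $\Gamma=G-cP$. Define the \emph{index} of Player $i$ by
\[
I_i(x)=\pi_i+b_i(x)+M_i(x),\qquad\pi_i=\epsilon^{-1}\log(d/d_i).
\]
At points $x<1$ with $G(x)>0$, define her \emph{slack} $s_i$, the \emph{level} $\ell$, and a remainder $r_i$ by
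\[
s_i=\frac1\epsilon\log\frac{d_i}{a_i(Q_i-w_i)},\qquad
\ell=\frac1\epsilon\log\frac d{\alpha\Gamma},\qquad
r_i=-\frac1\epsilon\log\Bigl(1-\frac{cP_i(F_i-p_i)}\Gamma\Bigr).
\]
Here $s_i\geqslant0$ and $r_i\geqslant0$, and $s_i=O(\epsilon)$ where $i$ fires. The identity $F_i(Q_i-w_i)=\Gamma-cP_i(F_i-p_i)$ gives
\begin{equation}\label{slack}
s_i=\ell-I_i+r_i+O(\epsilon)\qquad\text{wherever }M_i\leqslant K .
\end{equation}
Since $\Gamma\geqslant(1-c)p_kP_k$, Step 2 shows that $r_k$ and $I_k$ are $O(\epsilon)$. So $\ell\geqslant-O(\epsilon)$, and
\begin{equation}\label{fire}
I_i(x)\geqslant\ell(x)-O(\epsilon)\geqslant-O(\epsilon)\qquad\text{if $i$ fires at $x$ and }M_i(x)\leqslant K .
\end{equation}
Applied to her farthest shots, this gives $\pi_i\geqslant-\max b_i-O(\epsilon)$.

Next, $\alpha(x_k)\leqslant1-p_k=O(\epsilon^2)$, so $k$ has mass beyond both zones. By \eqref{E1} and \eqref{top}, $d_i\geqslant d-2\delta-\alpha(x_k)w_i=d(1-O(\epsilon^2))$. Thus
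\begin{equation}\label{pi}
-\max b_i-O(\epsilon)\leqslant\pi_i\leqslant O(\epsilon).
\end{equation}
In particular every member of the crowd has index $O(\epsilon)$ at all distances.

\emph{Step 4: at each point of either zone, at least two players have slack $O(\epsilon)$.}
Let $x$ be such a point. Applying \eqref{E2} to the nearest shots beyond $x$, we find a player $j$ with $a_j(x)(Q_j(x)-w_j)\geqslant d_j-2\delta$. So $G(x)>0$ and $s_j(x)=O(\epsilon)$. Let $x'$ be the point whose local coordinate is smaller by $\epsilon$. Then $a_j(x')\geqslant(1+\epsilon^3)a_j(x)$. As $\delta/d_j=O(\epsilon^5)$, inequality \eqref{E1} forces $Q_j(x')<Q_j(x)$. So some $i\neq j$ fires in $(x',x]$. Her accuracy changes by a factor $1+O(\epsilon^2)$ on this interval and $Q_i$ is non-decreasing, so $s_i(x)=O(\epsilon)$ too.

By \eqref{slack}, both players have index at least $\ell-O(\epsilon)$. Hence $\ell=O(1)$ in the zones. With \eqref{dv} and \eqref{pi} this gives $P_i/\Gamma\leqslant(1+O(\epsilon))\epsilon/(g(1-c))$, and so $r_i\leqslant K(1-p_i)$ there. Consequently, for every player $j$ and throughout both zones,
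\begin{equation}\label{two}
I_j-K(1-p_j)-O(\epsilon)\ \leqslant\ \ell\ \leqslant\ \max_{i\neq j}I_i+O(\epsilon).
\end{equation}

\emph{Step 5: every special player has $\pi_i=-D+O(\epsilon)$.}
At the peak of register $j$'s bank, all other indices are at most $K/2+O(\epsilon)$. So \eqref{two} gives $\pi_j+D\leqslant2K$. At $Y$, all indices but the pacer's are then at most $5K/2$, so $\pi_\star+D\leqslant4K$. Every special player therefore has $\pi_i\leqslant-K$.

By \eqref{Mbound} and \eqref{fire}, she has no mass before the work zone, since her farthest shots there would have index at most $-K/2$. For the same reason she fires only where $b_i>0$. Thus $1-p_i\leqslant\epsilon/g$. Now $r_i=O(\epsilon)$ in the zones for every player, and there
\begin{equation}\label{level}
\ell=\max_iI_i+O(\epsilon),\qquad s_i=\ell-I_i+O(\epsilon).
\end{equation}
By \eqref{two}, the two largest indices differ by $O(\epsilon)$.

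At the peak of $j$'s bank the other special players have negative indices, and the crowd has index $O(\epsilon)$. So $\pi_j+D\leqslant O(\epsilon)$, and \eqref{pi} gives $\pi_j=-D+O(\epsilon)$. Her mass in her bank is at most $1$. Elsewhere beyond $Y$ we have $b_j\leqslant D-\frac54$, so her farthest shots there would have index at most $-\frac14+O(\epsilon)$. Hence all her mass beyond $Y$ lies in her bank.

At $Y$ the registers therefore have negative indices, and so $\pi_\star+D+M_\star(Y)\leqslant O(\epsilon)$. By \eqref{pi}, $\pi_\star=-D+O(\epsilon)$ and $M_\star(Y)=O(\epsilon)$.

\emph{Step 6: the pacer fixes the mass in each site.}
Let $\mu$ be the combined mass of all the players but the pacer. In the work zone $s_\star=O(1)$. So $Q_\star-w_\star$ varies there by a factor $1+O(\epsilon)$, and $w_\star/Q_\star=O(\epsilon)$. Increments of $\log(Q_\star-w_\star)$ thus agree with those of $\log Q_\star$ to within $O(\epsilon^2)$. Since every $F_i$ is $1-O(\epsilon)$, the latter equal $\epsilon\mu$ up to a factor $1+O(\epsilon)$. Hence, for $y<y'$ in the work zone,
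\begin{equation}\label{pace}
s_\star(y')-s_\star(y)=\int_y^{y'}(1-b_\star')-\mu(y,y']+O(\epsilon).
\end{equation}
The integral is $\sigma_t$ over $J_t$, and $O(\epsilon)$ over the rest of $[W,Y]$.

The pacer fires only in the work zone, so her total mass is $1/g+O(\epsilon)$. Suppose she has no mass in $[0,W]$. Her nearest shots then include a point $y\in(W,Y]$ with $M_\star(y-)\geqslant1/g-1$. There
\[
I_\star(y-)\geqslant-(4S+1)+1/g-1-O(\epsilon)>2 .
\]
But $s_\star(y-)=O(\epsilon)$ by \eqref{E2}, and $s_\star(Y)\geqslant0$, so \eqref{pace} gives $\mu[y,Y]\leqslant\frac1{20}+O(\epsilon)$. Every register then has $I_j(y-)\leqslant-\frac34+1+\frac1{20}+O(\epsilon)<1$. Just before $y$ the two largest indices would differ by more than $1$, which is impossible.

So the pacer has mass in $[0,W]$. Given $y\in[W,Y]$, take one of her farthest shots $y_0$ in $[0,y]$. By \eqref{fire} and \eqref{level}, her index at $y_0$ is the largest, up to $O(\epsilon)$. From $y_0$ to $y$, $M_\star$ is constant and $b_\star$ has slope at least $\frac12$. Every other $b_i$ has slope at most $\frac12$, and every $M_i$ is non-increasing. So her index at $y$ is still the largest, up to $O(\epsilon)$, and $s_\star(y)=O(\epsilon)$. Now \eqref{pace} gives
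\begin{equation}\label{fill}
\mu(J_t)=\sigma_t+O(\epsilon),\qquad\mu\Bigl((W,Y]\setminus\bigcup_tJ_t\Bigr)=O(\epsilon).
\end{equation}
This is the first condition for a $\tau$-solution.

\emph{Step 7: the indices are the ratings.}
A register has no mass in $[0,W]$, since her farthest shots there would have index at most $-\frac54+1+\frac1{20}+O(\epsilon)$. A unit of mass uses up firing probability $g+O(\epsilon)$ in the work zone, and $1+O(\epsilon)$ in her bank. Her mass in her bank is therefore $1-gf_j+O(\epsilon)$, which gives the stated probability of hitting. At the far end of $J_t$ her index is
\begin{equation}\label{rating}
-D+(D-1+\beta_{t,j})+(1-gf_j)+\sum_{t'<t}m_{t',j}+O(\epsilon)=R_{t,j}+O(\epsilon).
\end{equation}
For a member of the crowd it is $R_{t,0}+O(\epsilon)$.

If a register or a member of the crowd has mass in $J_t$, her index at her farthest shots in $J_t$ equals its value at the far end. At those points every other such player has an index at least equal to her own value at the far end. So \eqref{fire} and \eqref{level} give the second condition for a $\tau$-solution.
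\end{proof}

We also need to realise a chosen solution as an exact equilibrium. We do this by handicapping the intended losers, and then showing that the handicap can be removed.

\begin{proposition}\label{converse}
Suppose $0\leqslant c\leqslant1-1/\Lambda$. Form a second network by lowering some bonuses, keeping them in $[-\frac14,\frac14]$, and denote its ratings by $R'$. Suppose that in every $\tau$-solution of the second network,
\[
R_{t,k}\leqslant\max_jR'_{t,j}-2\tau\qquad\text{whenever $\beta_{t,k}$ has been lowered.}
\]
Then the duel of the original network has an exact equilibrium whose allocation is a $\tau$-solution of the second network.
\end{proposition}

\begin{proof}
Modify the duel by lowering each affected $b_k$ to its new value on the site $J_t$, interpolating linearly on the other two thirds of the block. Between the sites, the proof of Proposition~\ref{sim} used only that a register has $D-\frac54\leqslant b_k\leqslant D-\frac34$ and $|b_k'|\leqslant\frac12$. So it applies to the modified duel. By Proposition~\ref{exist} this duel has an exact equilibrium, and its allocation is a $\tau$-solution of the second network.

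Suppose $\beta_{t,k}$ was lowered. The hypothesis gives $m_{t,k}=0$. By \eqref{fill} and \eqref{rating}, the index of $k$, computed with her \emph{original} accuracy, is at most $R_{t,k}+O(\epsilon)$ throughout block $t$. The level there is at least $\max_jR'_{t,j}-O(\epsilon)$. So her slack is positive on the whole block, with either accuracy function. She therefore puts no probability on the block. Restoring the original accuracies changes no score distribution and creates no profitable deviation.
\end{proof}

\section{Proof of the theorem}

Consider a finite directed graph without loops, in which each arc $e$ has a threshold $\theta_e\in\{\frac13,\frac23\}$. A \emph{state} gives each node $v$ a number $z_v\geqslant0$. An arc $e$ from $u$ is \emph{high} if $z_u\geqslant\theta_e+0.1$, and \emph{low} if $z_u\leqslant\theta_e-0.1$. The state is \emph{consistent} if $z_v=0$ whenever some arc into $v$ is high, and $z_v\geqslant0.9$ whenever all arcs into $v$ are low.

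We build a network with one register for each node and one for each arc. Let $N$ be the number of registers, and put
\[
\rho=\frac1{100N},\qquad g=\rho^4,\qquad\tau=\rho^8 .
\]
The stations come in four successive rounds. In the table $e$ is an arc from $u$ to $v$, and $k_v$ is the number of arcs into $v$. Every bonus not shown is $-\frac14$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clcl}
\toprule
Round&One station for each&Size&Bonuses\\
\midrule
1&arc $e$&$\rho^6$&$\frac18$ for $e$, and $\frac18+\theta_e\rho^5$ for $u$\\
2&arc $e$&$\rho^3$&$-\frac12\rho^6$ for $e$\\
3&arc $e$&$\rho^4$&$\frac18$ for $e$, and $\frac18+\frac12\rho^3$ for $v$\\
4&node $v$&$\rho$&$(\frac12-k_v)\rho^4$ for $v$\\
\bottomrule
\end{tabular}
\end{center}

The sizes sum to at most $N\rho=1/100$ and $S\leqslant3N$, so this is a network. An allocation defines a state: $\rho z_v$ is the amount that $v$ receives at her station in Round~4.

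\begin{proposition}\label{gates}
Every $\tau$-solution of this network defines a consistent state. If $\bar z$ is a consistent state with values in $\{0,1\}$ and $0\leqslant c\leqslant1-1/\Lambda$, the associated duel has an exact equilibrium with $|z_v-\bar z_v|\leqslant\rho^7$ for all $v$.
\end{proposition}

\begin{proof}
A register with bonus $-\frac14$ has rating below $-\frac15$, and receives nothing at that station. Hence $f_e\leqslant2\rho^3$ for each arc, while for each node $f_v\leqslant2\rho$ and $0\leqslant f_v-\rho z_v\leqslant\rho^3/90$. In Rounds 1 and 3 the listed registers have ratings above $\frac1{10}$, so the crowd receives nothing. Each station thus has just two contenders. If their ratings differ by more than $\tau$, the lower receives nothing, and the higher \emph{wins}, receiving the whole size to within $\tau$.

A node receives at most $N(\rho^6+\tau)\leqslant\rho^5/90$ in Round~1. So, at the station of $e$ in that round,
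\begin{equation}\label{read}
\bigl|R_u-R_e-\rho^5(\theta_e-z_u)\bigr|\leqslant\rho^5/50,
\end{equation}
where we omit the station subscript. Thus $e$ wins if the arc is high, and loses if it is low.

In Round~2 the rating of $e$ is her Round~1 amount less $\frac12\rho^6$, with an error of at most $2\rho^7$. She beats the crowd if she won in Round~1, and loses to it if she lost.

In Round~3, $R_e-R_v$ is the Round~2 amount of $e$ less $\frac12\rho^3$, with an error of at most $\rho^3/50$. So $v$ loses this station if $e$ won in Round~1, and wins it if $e$ lost. In any event she receives at most $\rho^4+\tau$ from it.

In Round~4 the rating of $v$ is her total from Round~3 less $(k_v-\frac12)\rho^4$, with an error of at most $3\rho^5$. If she won all $k_v$ stations she beats the crowd, and $|z_v-1|\leqslant\rho^7$. If she lost any of them, $z_v=0$. This proves consistency.

Now let $\bar z$ be given. At each station of Round~1, lower to $-\frac14$ the bonus of $u$ if $\bar z_u=1$, and the bonus of $e$ if $\bar z_u=0$. In any $\tau$-solution of the new network, $e$ wins in Round~1 if $\bar z_u=1$ and loses otherwise. The analysis of the later rounds is unchanged, and gives $|z_v-\bar z_v|\leqslant\rho^7$ because $\bar z$ is consistent. Estimate \eqref{read} still holds for the original ratings. It shows that each handicapped register would trail her opponent by more than $\rho^5/4>2\tau$ even with her original bonus. Proposition~\ref{converse} completes the proof.
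\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For a given graph we use the network above, and the duel with $\Lambda=\max(\rho^{-8},\lceil1/(1-c)\rceil)$. When $c=1/n$ we take $\Lambda=\rho^{-8}$. We may take $n$ polynomial in $N$. By Proposition~\ref{sim}, in any exact equilibrium node $v$ hits with a probability satisfying
\begin{equation}\label{hit}
\bigl|(1-p_v)/\epsilon-1-\rho z_v\bigr|\leqslant\rho^2 .
\end{equation}
In the graphs below, thresholds are $\frac13$ unless otherwise stated.

(i) Membership of PPAD is part of Proposition~\ref{exist}. For hardness we use \textsc{Pure-Circuit}, which is PPAD-complete by Theorem~2.1 of \citet{DFHM}. In that problem we must give each of a set of nodes a value in $\{0,1,\bot\}$. Each node is the output of exactly one gate, each gate involves three distinct nodes, and cycles are allowed. There are two kinds of gate.
\begin{itemize}
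\item A \textsc{nor} gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
\item A \textsc{purify} gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}
For a \textsc{nor} gate, draw an arc from each input to the output. For a \textsc{purify} gate with input $u$ and outputs $v,w$, draw paths $u\to v'\to v$ and $u\to w'\to w$ through new nodes, with threshold $\frac23$ on $u\to w'$. Read $z\leqslant0.1$ as $0$, $z\geqslant0.9$ as $1$, and anything else as $\bot$. A consistent state satisfies the \textsc{nor} gates, and copies a $0$ or a $1$ through each \textsc{purify} gate. Moreover $z_u\geqslant\frac12$ implies $z_v\geqslant0.9$, and $z_u\leqslant\frac12$ implies $z_w=0$. So every consistent state solves the instance.

Suppose we are given an $n^{-7}$-equilibrium of the duel, and put $\delta=\epsilon^8$. Each $v_i$ can be computed by maximising the left side of \eqref{E1} over $0$ and the points in the supports. As in \citet{DGP}, condition each strategy on the distances with $u_i\geqslant v_i-\delta/2$. This removes probability at most $2n^{-7}/\delta$ from each player, and so changes each $u_i$ by at most $2n^{-6}/\delta\leqslant\delta/4$. The new profile is $\delta$-well-supported. Propositions~\ref{sim} and~\ref{gates} turn it into a consistent state in polynomial time.

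(ii) We reduce from satisfiability. Given a formula in conjunctive normal form, take two nodes for each variable, one for each of its literals, joined by arcs in both directions. Add a node for each clause, with arcs of threshold $\frac23$ from its literals. Finally add a node $o$ with an arc from every clause.

A satisfying assignment gives a consistent state with values in $\{0,1\}$ and $\bar z_o=1$. Conversely, in any consistent state call a literal true if its value exceeds $\frac12$. Opposite literals cannot both be true. So if the formula is unsatisfiable, some clause has no true literal. That clause has value at least $0.9$, and hence $z_o=0$. By Propositions~\ref{sim} and~\ref{gates} and by \eqref{hit}, the formula is satisfiable if and only if $o$ hits with probability at least $\epsilon(1+\rho/2)$ in some equilibrium.

(iii) A graph made of $k$ disjoint two-cycles has $2^k$ consistent states with values in $\{0,1\}$. By Proposition~\ref{gates} and \eqref{hit}, these give exact equilibria with distinct vectors of hitting probabilities. For large $k$ the construction allows every $n\geqslant(400k)^{8C}$, so any $\gamma<1/(8C)$ will do. Rationality of $c$ has not been used.
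\end{proof}

\subsection{The special case of fixed tolerance}

Unless every problem in PPAD can be solved in polynomial time, the tolerance in Theorem~\ref{main}(i) cannot be replaced by a constant. We prove this by rounding and dynamic programming, a familiar approach to games with many players; compare \citet{DP}.

\begin{proposition}
For $0<\eta<1$, an $\eta$-equilibrium of a piecewise linear duel with rational $c$ can be found in time $(n/\eta)^{O(1/\eta)}$ times a polynomial in the size of the input.
\end{proposition}

\begin{proof}
Put $h=\eta/8$. Let $X$ be the set of all points of the $h$-grid game, together with $-1$, and consider an exact equilibrium of that game. Let $\Phi$ be the sum of the distribution functions of the best and second-best scores. The best score of a player's rivals is one of these two, so the increments of every $Q_i$ are bounded by those of $\Phi$.

Let $Z\subseteq X$ contain the two extreme points, and both ends of each step of $X$ across which $\lfloor\Phi/h\rfloor$ changes. Then $|Z|\leqslant4/h+2$. If $x^-\leqslant x\leqslant x^+$ are the points of $Z$ nearest to $x\in X$, we have $Q_i(x^+)-Q_i(x^-)\leqslant h$ for all $i$. The algorithm tries every set $Z$ of at most this size that contains the extreme points.

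For $q\in[0,1]^Z$ put $u_i^\pm(x)=a_i(x)q(x^\pm)+(1-a_i(x))\,c\,q(-1)$. Call a grid strategy \emph{acceptable for $q$} if its expectation of $u_i^-$ is at least $\max u_i^+-4h$, the maximum being over Player $i$'s points. Let $\omega=1/\lceil2n/h\rceil$. Call a strategy \emph{simple} if it uses at most $|Z|+1$ points, with probabilities that are multiples of $\omega/(|Z|+1)$.

We look for simple strategies, and vectors $A_i,B_i\in[0,1]^Z$ for $0\leqslant i\leqslant n$ whose entries are multiples of $\omega$. We require that $A_0=B_n=1$, that for each player $i$
\[
|A_i-A_{i-1}F_i|\leqslant2\omega\quad\text{and}\quad|B_{i-1}-B_iF_i|\leqslant2\omega\quad\text{on }Z,
\]
and that her strategy is acceptable for $A_{i-1}B_i$. This is a search for a path through $n+1$ layers of pairs $(A_i,B_i)$, and can be done in the stated time.

For the set $Z$ above a path exists. By Carath\'eodory's theorem each equilibrium strategy can be replaced by one using at most $|Z|+1$ points of its support, with the same values of $F_i$ on $Z$. Round its probabilities, which changes $F_i$ by at most $\omega$. Take for $A_i$ and $B_i$ the nearest roundings of the equilibrium products $\prod_{j\leqslant i}F_j$ and $\prod_{j>i}F_j$. Then $u_i^\pm$ are within $2h$ of the equilibrium function $u_i$, and all the requirements hold.

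Conversely, on any path for any $Z$, the vector $A_{i-1}B_i$ is within $2n\omega\leqslant h$ of the actual $Q_i$ on $Z$. So $u_i^--h\leqslant u_i\leqslant u_i^++h$. The profile is a $6h$-equilibrium of the grid game, and hence an $\eta$-equilibrium of the duel.
\end{proof}

\section{Conclusion}

With equal marksmen the many-player silent duel has a closed-form solution. We have shown that piecewise linear differences in skill of relative size $n^{-1/4}$ can create $2^{n^\gamma}$ equilibria, and make finding an $n^{-7}$-equilibrium PPAD-complete. This holds for every rational consolation prize in $[0,1)$ and for the constant-sum game. So an efficient construction, or a uniqueness theorem, that covers all $n$ needs some restriction on the accuracy functions beyond their being uniformly close (in the first case, unless PPAD is tractable). Our duels use a growing number of different accuracy functions, which cross one another many times. We have not tried to optimise the exponents.

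\end{document}
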